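\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\TT}{\mathsf{T}}
\allowdisplaybreaks

\title{Local Stabilization of Nonlinear Mean-field Systems with Delay:\\
Which Moment of the Linearization Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a nonlinear mean-field system with multiplicative noise and input delay inherits stabilizability from its linearization at a Dirac equilibrium. We consider control-affine systems with bounded Lipschitz coefficients and bounded inputs. We assume that the linearized mean is stabilizable, that the linear part satisfies irreducibility and rank conditions (in particular, the noise depends on the input), that the dispersion of the population feeds the noise, and that the return time of an escaped agent has a tail exponent $\beta$. Two results are proved, both over all adapted controls. 1) For $\beta>0$, apart from the marginal case, the system is locally stabilizable if and only if its linearization is stabilizable in the moment of order $\max\{1,1/\beta\}$. Mean-square stabilizability is thus the exact criterion only when $\beta=1/2$. 2) If $\kappa>1$ is the supremum of the stabilizable moments and $\kappa\beta<1$, then the best controller holds the equilibrium against worst-case initial errors of size $\ep$ for a time $\ep^{-\kappa(\kappa-1)/(1-\kappa\beta)+o(1)}$. The constructive halves of both results need none of the affine, irreducibility, rank or dispersion conditions.
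\end{abstract}

\section{Introduction}

In this paper we study what the linearization of a stochastic mean-field system with input delay says about the nonlinear system itself. For ordinary differential equations, a stabilizable linearization gives a locally stabilizable system, and this principle is the main justification of linear design. Artstein \cite{Art} showed that an input delay does not affect linear stabilizability. With multiplicative noise it does, and Zhang-Xu \cite{ZX} described the effect by a Riccati-type equation. For nonlinear It\^o equations, Khasminskii \cite{Kha} proved that almost sure exponential stability of the linearization implies stability in probability. Baxendale-Stroock \cite{BS} showed that, under nondegeneracy conditions, the probability of escaping from distance $\ep$ is of order $\ep^\kappa$. Here $\kappa$ is the moment at which the linearization loses stability, as in Kesten's theorem \cite{Kes}.

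The stabilization theory of mean-field systems has been built on the second moment. Huang-Li-Yong \cite{HLY} and Qi-Zhang-Wu \cite{QZW} gave Riccati criteria for linear systems, and Sun-Yuan-Zuo \cite{SYZ} recently gave spectral ones. For nonlinear systems, Ding-Qiao \cite{DQ} and Wu-Hu-Gao-Yuan \cite{WHGY} obtained sufficient conditions from Lyapunov functions. Cormier \cite{Cor} and Fan-Zhang \cite{FZ} deduced local convergence to an invariant law from exponential decay of the linearized flow of measures, and Kalise-Moschen-Pavliotis \cite{KMP} designed feedback at that level. Such conditions involve the dynamics on the whole state space. In the physics literature, Birner et al.\ \cite{Bir} and Mu\~noz-Colaiori-Castellano \cite{MCC} found that the power-law tails created by multiplicative noise change the critical exponents of scalar mean-field models.

Our starting point is Ma-Qi-Li-Zhang \cite{MQLZ}, who treated mean-square stabilization of linear mean-field systems with input delay by coupled algebraic Riccati equations. Their system is the linearization of a nonlinear mean-field system at a Dirac equilibrium. We show that the passage back to the nonlinear system is governed by two numbers. One is the supremum $\kappa$ of the moments in which the linearization can be stabilized. The other is the exponent $\beta$ in the tail $t^{-\beta}$ of the time that an escaped agent needs to come back. Suppose that $\beta$ exists and that Assumptions \ref{a1}--\ref{a4} below hold; they are summarized in the abstract. First, the deciding moment is $\max\{1,1/\beta\}$, with the marginal case left open. The mean-square criterion is too demanding when $\beta>1/2$ and gives no guarantee when $\beta<1/2$. Second, when $\kappa>1$ and $\kappa\beta<1$, we find the exact exponent of the longest time for which any controller can hold the equilibrium.

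The following heuristic explains the answer. If a fraction $\eta$ of the population has escaped, it shakes the remaining agents with amplitude $\eta$, and they escape in turn at rate $\eta^\kappa$. Hence
\[
\eta(t)\approx\ep^\kappa(1+t)^{-\beta}+\int_0^t(1+t-s)^{-\beta}\eta(s)^\kappa\,ds .
\]
Small solutions persist when $\kappa>1$ and $\kappa\beta>1$. This is the balance behind Fujita's critical exponent \cite{Fuj}.

The main difficulty is to bound the escape rate from below for every adapted control. The state includes the pending inputs and is infinite-dimensional, no Riccati equation is available for moments other than two, and the controller can act on an agent through the mean field. We construct a norm on the delay state space whose moment no control can keep from growing. It is a controlled version of the extremal norms of Barabanov \cite{Bar} and Protasov \cite{Pro}. We apply it to the difference of two copies of an agent, from which the mean field cancels.

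Section II treats the lifetime of the equilibrium and Section III its stabilization. Section IV contains a numerical example and Section V the conclusion. The longer proofs are collected in the Appendix.

\textbf{Notation}:
$|\cdot|$ is the Euclidean or operator norm;
$\|\xi\|_p=(\E|\xi|^p)^{1/p}$;
$\|f\|$ is the $L^2$ norm of a function of time on an interval of length $h$;
$\Hh=\R^n\times L^2(-h,0;\R^m)$, with Hilbert norm $\|\cdot\|$;
$D^\dagger$ is the Moore-Penrose inverse;
$\mathcal I_S$ is the indicator of $S$;
$c$ and $M$ are positive constants that may change from line to line and never depend on the initial state or on the choice of a control.
We call a sample path an agent, and a probability a fraction of the population.

\section{Lifetime Problem}

\subsection{Problem Statement}
Consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=b\big(x(t),u(t-h),y(t)\big)dt+\sigma\big(x(t),u(t-h),y(t)\big)dw(t),\\
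y(t)&=\E\big[\varphi(x(t),u(t-h))\big],\\
x(0)&=x_0,\qquad u=0\ \text{ on }[-h,0),
\end{aligned}\right.
\end{equation}
where $x\in\R^n$, $y\in\R^q$, $h>0$, and $w$ is a $d$-dimensional Brownian motion independent of $x_0$. Let $\F_t$ be the augmented filtration of $x_0$ and $w$. A control is admissible if it is progressively measurable with values in a fixed compact neighborhood $U$ of $0\in\R^m$. The full state is $z(t)=(x(t),u(t+\cdot))\in\Hh$. The variable $y$ ranges over a closed ball containing the range of $\varphi$.

\begin{assumption}\label{a1}
The functions $b,\sigma,\varphi$ are bounded and Lipschitz, vanish at the origin, and are differentiable there.
\end{assumption}

Write $Ax+Bv+Fy$, $C_kx+D_kv+G_ky$ and $H_1x+H_2v$ for the derivatives of $b$, of the $k$-th column of $\sigma$, and of $\varphi$. Let $C,D,G$ be the matrices obtained by stacking the $C_k,D_k,G_k$. With $\bar A=FH_1$, $\bar B=FH_2$, $\bar C_k=G_kH_1$ and $\bar D_k=G_kH_2$, the linearization of \eqref{sys} is
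\begin{align}\label{mflin}
dx={}&\big\{Ax+\bar A\E[x]+Bu(t-h)+\bar B\E[u(t-h)]\big\}dt\\
&+\sum_k\big\{C_kx+\bar C_k\E[x]+D_ku(t-h)+\bar D_k\E[u(t-h)]\big\}dw_k.\notag
\end{align}
For $d=1$ this is the system of \cite{MQLZ}.

\begin{assumption}\label{a2}
The pair $(A+\bar A,B+\bar B)$ is stabilizable.
\end{assumption}

We measure the distance of the population from equilibrium by
\[
\dd(t)=\E\big[\min\{|x(t)|,1\}+|u(t-h)|\big].
\]
Note that $|y|\le M\dd$. For a tolerance $\delta>0$, the lifetime of a solution is the supremum of the times $t$ such that $\dd\le\delta$ on $[0,t]$. Set
\begin{equation}\label{life}
\TT_\delta(\ep)=\inf_{|x_0|\le\ep\text{ a.s.}}\ \sup_{u\text{ admissible}}\ \text{lifetime}.
\end{equation}

\begin{problem}\label{p1}
Determine the growth of $\TT_\delta(\ep)$ as $\ep\to0$, and find controllers that achieve it.
\end{problem}

\subsection{Moment and Return Exponents}
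Deleting the mean-field terms from \eqref{mflin} gives
\begin{equation}\label{lin}
dX=[AX+Bu(t-h)]dt+\sum_k[C_kX+D_ku(t-h)]dw_k,
\end{equation}
with full state $Z(t)=(X(t),u(t+\cdot))$. For \eqref{lin} we allow all bounded progressively measurable controls, with no constraint $u\in U$. For $p\ge1$ define
\[
\alpha_p(T)=\max_{|\xi|=1}\ \inf_u\big\{\|X(T)\|_p:\ Z(0)=(\xi,0)\big\},
\qquad
\gamma_p=\lim_{T\to\infty}\frac1T\log\alpha_p(T).
\]
Thus $\gamma_p\in[-\infty,\infty)$ is the least growth rate of the $L^p$ norm that can be achieved with delay $h$. Related quantities for scalar discrete-time systems were studied by Ranade-Sahai \cite{RS}. If $\gamma_1<0$, set
\[
\kappa=\sup\{p\ge1:\gamma_p<0\}.
\]

\begin{lemma}\label{l1}
\emph{(1)} The limit $\gamma_p$ exists, equals $\inf_T T^{-1}\log\alpha_p(T)$, and is nondecreasing in $p$. If $\gamma_p<0$, then $\gamma_{p'}<0$ for some $p'>p$.

\emph{(2)} Let $\Phi$ be the fundamental matrix of the uncontrolled system \eqref{lin} at time $h/2$, and let $\Delta=|\det(\Phi-\E\Phi)|^{1/n}$. Then
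\[
\gamma_p\ge\frac2h\log\frac{\|\Delta\|_p}{2},\qquad \gamma_2\ge\frac2h\log\|\Delta\|_2 .
\]

\emph{(3)} If no nonempty collection of eigenvalues of $C_1$, counted with multiplicity, has sum zero, then $\gamma_p>0$ for large $p$.
\end{lemma}

\textit{Proof}. See Appendix A. \qed

\begin{remark}
Exponential mean-square stabilizability of \eqref{mflin} from random initial states amounts to $\gamma_2<0$ together with Assumption \ref{a2}. Sufficiency follows from \eqref{contr} below. For necessity, consider the equation for the mean, and the difference of the solutions conditioned on two values of $x_0$, which solves \eqref{lin}.
\end{remark}

The second exponent concerns a single agent away from the origin.

\begin{definition}\label{d1}
Replace $y$ in the first line of \eqref{sys} by a prescribed deterministic signal, and let $\beta\ge0$.

\emph{Return}, R$(\beta)$: there is $\nu$ such that for every $r>0$ there are $r_0,M>0$ and a measurable causal $U$-valued feedback with the following property. If $z(0)=(\xi,0)$ and $|y|\le r_0$, the first time $\tau$ at which $\|z\|\le r$ satisfies
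\[
\Pp(\tau>t)\le M(1+|\xi|^\nu)(1+t)^{-\beta}.
\]

\emph{Persistence}, P$(\beta)$: there is $R>0$ such that for every $r>0$ there are $r_0,t_0,c>0$ with the following property. If $|x(0)|\ge r$, $|y|\le r_0$, and $u(t-h)$ is replaced by any progressively measurable $U$-valued process, then
\[
\Pp\big(|x|\ge R\text{ on }[t_0,t]\big)\ge c(1+t)^{-\beta},\qquad t\ge t_0 .
\]

The system has \emph{return exponent} $\beta\in[0,\infty]$ if R$(\beta')$ holds for all $0\le\beta'<\beta$ and P$(\beta')$ holds for all $\beta'>\beta$.
\end{definition}

Condition R$(0)$ always holds. The value $\beta=0$ covers agents that may be lost for good, and $\beta=\infty$ covers return times with exponential tails. Corollary \ref{c1} shows that every finite value occurs.

\subsection{Controller Design}
Let $p>1$ and $\gamma_p<0$. Under Assumption \ref{a2}, Appendix B provides a period $T>h$, a bounded adapted gain $K$ and a bounded deterministic gain $\bar K$, both vanishing on $[T-h,T]$, such that the control
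\begin{equation}\label{ctrl}
u^*(t)=K(t)\big(\xi-\E[\xi]\big)+\bar K(t)\E[\xi],\qquad 0\le t\le T,
\end{equation}
contracts the initial state $\xi$ of \eqref{mflin}. Fix small radii $r'\ll r$. At each sampling time $kT$ an agent is either \emph{active} or \emph{away}, and initially all agents are active. Let $\mathcal A_k$ be the event of being active at $kT$.
\begin{itemize}
\item An active agent applies \eqref{ctrl} during the next period, with $\xi=\xi_k:=x(kT)\mathcal I_{\mathcal A_k}$ and with $K$ computed from the noise increments after $kT$. It is tested at time $(k+1)T$.
\item An agent that is away applies the feedback of R$(\beta)$ until $\|z\|\le r'$, and zero input afterwards. It is tested at the first sampling time at least $h$ later.
\item A tested agent is active if $|x|\le r$. Otherwise it \emph{departs}: it is away, and starts the feedback of R$(\beta)$ afresh.
\end{itemize}
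Every tested agent has zero input history. The closed loop is well defined by steps of length $h$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} and condition \emph{R}$(\beta)$ hold, and let $p>1$ with $\gamma_p<0$. For suitable $r,r'$ there are $c,M>0$ such that the following holds. If $|x_0|\le\ep\le c$ a.s.\ and $t^*\in[1,\infty]$ satisfies
\begin{equation}\label{cond}
\ep^{p(p-1)}\int_0^{t^*}(1+t)^{-p\beta}dt\le c,
\end{equation}
then the controller above gives $\dd\le M\ep$ on $[0,t^*)$. If $t^*=\infty$, then also $\dd(t)\to0$.
\end{theorem}

\textit{Proof}. See Appendix B. \qed

\begin{remark}
With $\beta=0$, Theorem \ref{t1} guarantees a lifetime of order $\ep^{-p(p-1)}$ whatever happens to the agents that escape.
\end{remark}

\subsection{Solution to Problem \ref{p1}}
The converse needs two further assumptions.

\begin{assumption}\label{a3}
(a) $(b,\sigma)=f_0(x,y)+f_1(x,y)v$ is affine in the input $v$, and $f_0$ is $C^1$ near the origin.

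(b) The matrices $A,C_1,\dots,C_d$ have no common invariant subspace other than $\{0\}$ and $\R^n$. The matrices
\[
D\qquad\text{and}\qquad\begin{pmatrix}A-\lambda I&B\\ C&D\end{pmatrix},\quad\lambda\in\mathbb C,
\]
have full column rank.
\end{assumption}

\begin{assumption}\label{a4}
(a) The first component of $\varphi$ measures dispersion: $\varphi_1\ge0$, and $\inf\{\varphi_1(x,v):|x|\ge r,\ v\in U\}>0$ for every $r>0$.

(b) Dispersion causes noise: there are $c,r_*>0$ such that $\|\sigma(\bar x,v,y)\|\ge c\|y_1\|$ for all deterministic solutions of $\dot{\bar x}=b(\bar x,v,y)$ on $[0,h]$ with $v\in U$, $y_1\ge0$ and $|\bar x|,|y|\le r_*$.
\end{assumption}

\begin{remark}
Assumption \ref{a3}(b) holds on an open dense set of matrices when $m<nd$. Assumption \ref{a4}(b) holds if $|\sigma|\ge cy_1$ for small $x$ and $y$. It also holds if Assumption \ref{a3} remains true with $(B,F)$ and $(D,G)$ in place of $B$ and $D$, which is generic when $m+q<nd$. To see this, apply \eqref{obs} below with input $(v,y)$ and absorb the Taylor remainders. Since $\varphi_1$ has zero derivative at the origin, the terms containing $y_1$ do not appear in \eqref{mflin}.
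\end{remark}

\begin{lemma}\label{l2}
Let Assumption \ref{a3}\emph{(b)} hold.

\emph{(1)} If $p\ge1$ and $\gamma_p>0$, there are $s\in(0,p)$, $\rho>1$ and an equivalent norm $V$ on $\Hh$ such that
\begin{equation}\label{star}
\E\big[V(Z(h))^s\big]\ge\rho\,V(\zeta)^s
\end{equation}
for every initial state $Z(0)=\zeta\in\Hh$ and every control of \eqref{lin}. If $p>1$, one can take $s>1$, and then $\gamma_s>0$.

\emph{(2)} If $\gamma_1<0$, then $\gamma_p>0$ for every $p>\kappa$.
\end{lemma}

\textit{Proof}. See Appendix C. \qed

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, and let $\gamma_p>0$. Suppose that either \emph{(i)} $p=1$, or \emph{(ii)} $p>1$ and \emph{P}$(\beta)$ holds with $p\beta<1$. Then, for all small $\delta$, the lifetime is finite for every $x_0$ that is not a.s.\ zero and every admissible control. Moreover, as $\ep\to0$,
\[
\TT_\delta(\ep)\le M\log\frac1\ep\ \text{ in case \emph{(i)}},\qquad
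\TT_\delta(\ep)\le\ep^{-\frac{p(p-1)}{1-p\beta}-o(1)}\ \text{ in case \emph{(ii)}}.
\]
\end{theorem}

\textit{Proof}. See Appendix D. \qed

The two bounds match.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold.

\emph{(1)} Suppose that \eqref{sys} has return exponent $\beta$, that $\gamma_1<0$, $\kappa<\infty$ and $\kappa\beta<1$. Then, for all small $\delta$,
\[
\lim_{\ep\to0}\frac{\log\TT_\delta(\ep)}{\log(1/\ep)}=\frac{\kappa(\kappa-1)}{1-\kappa\beta}.
\]

\emph{(2)} If $\gamma_1>0$, then for all small $\delta$, $\TT_\delta(\ep)$ is of exact order $\log(1/\ep)$.
\end{theorem}

\textit{Proof}. See Appendix E. \qed

\section{Stabilization Problem}

\subsection{Problem Statement}

\begin{definition}
System \eqref{sys} is \emph{locally stabilizable} if for every $\delta>0$ there is $\ep>0$ such that, whenever $|x_0|\le\ep$ a.s., some admissible control gives $\sup_t\dd(t)\le\delta$ and $\dd(t)\to0$. It is \emph{completely unstabilizable} if there is $\delta>0$ such that $\sup_t\dd(t)>\delta$ for every $x_0$ that is not a.s.\ zero and every admissible control.
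\end{definition}

\begin{problem}\label{p2}
Find the property of the linearization \eqref{mflin} that decides whether \eqref{sys} is locally stabilizable.
\end{problem}

\subsection{Solution to Problem \ref{p2}}

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}--\ref{a4} hold and let \eqref{sys} have return exponent $\beta$. If $0<\beta\le\infty$, set $p^*=\max\{1,1/\beta\}$. Then

\emph{(1)} if $\gamma_{p^*}<0$, the system is locally stabilizable;

\emph{(2)} if $\gamma_{p^*}>0$, the system is completely unstabilizable.

\noindent
If $\beta=0$, the system is completely unstabilizable as soon as $\gamma_p>0$ for some $p$. Assertion \emph{(1)} does not need Assumptions \ref{a3} and \ref{a4}.
\end{theorem}

\textit{Proof}. For (1), Lemma \ref{l1} gives $p>p^*$ with $\gamma_p<0$. Choose $\beta'<\beta$ with $p\beta'>1$ and apply Theorem \ref{t1} with $t^*=\infty$. For (2), use Theorem \ref{t2}(i) if $p^*=1$. Otherwise Lemma \ref{l2} gives $s\in(1,p^*)$ with $\gamma_s>0$; choose $\beta'>\beta$ with $s\beta'<1$ and use Theorem \ref{t2}(ii). For $\beta=0$, use Theorem \ref{t2} with $0<\beta'<1/p$. \qed

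\begin{corollary}\label{c1}
Let \eqref{mflin} satisfy Assumptions \ref{a2} and \ref{a3}\emph{(b)}. For every $\beta\in[0,\infty)$ it is the linearization of a system \eqref{sys}, driven by $d+n$ Brownian motions, that satisfies Assumptions \ref{a1}--\ref{a4} and has return exponent $\beta$. In particular, if $\gamma_1<0$ and $\kappa<\infty$, it is the linearization both of a locally stabilizable system and of a completely unstabilizable one.
\end{corollary}

\textit{Proof}. See Appendix F. \qed

\begin{remark}
By Lemma \ref{l1}(3), $\gamma_p$ is positive for large $p$ for generic coefficients. Hence, when $m<nd$, the principle of linearized stabilization fails for generic mean-square stabilizable linear parts. Theorem \ref{t4} restores it once the return exponent is known.
\end{remark}

\section{Numerical Example}
Take $n=m=1$ and let \eqref{lin} be
\[
dX=[0.01X+u(t-h)]dt+X\,dw_1+\vartheta u(t-h)\,dw_2,
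\]
with $\vartheta\ne0$ sufficiently small. Let $\bar B=0$ and let the other mean-field coefficients be arbitrary. Assumptions \ref{a2} and \ref{a3}(b) hold. We consider the nonlinear systems \eqref{ex} of Corollary \ref{c1}.

Let $\Phi_t=\exp(w_1(t)-0.49t)$. For $\vartheta=0$, a short input pulse issued at time $0$ takes $X$ from $1$ to a state arbitrarily close in $L^p$ to $\Phi_h-a$, for any constant $a$. By continuity in $\vartheta$, we have $\gamma_p<0$ whenever $\|\Phi_h-a\|_p<1$. Lower bounds come from Lemma \ref{l1}(2), with $\Delta=|\Phi_{h/2}-\E\Phi_{h/2}|$.
\begin{itemize}
\item For $h=1/2$, $\|\Phi_h-\E\Phi_h\|_2\approx0.81$ and $\|\Delta\|_{10}\ge e^{9/8}-1>2$. So $\gamma_2<0<\gamma_{10}$. The linearization is mean-square stabilizable, but for $\beta\le0.1$ the nonlinear system is completely unstabilizable.
\item For $h=2$ and $a$ the median of $\Phi_h$, $\|\Phi_h-a\|_1=e^{0.02}\operatorname{erf}(1)\approx0.86$, while $\|\Delta\|_2\approx1.32$. So $\gamma_1<0<\gamma_2$. The linearization is not mean-square stabilizable, but for $\beta\ge1$ the nonlinear system is locally stabilizable.
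\item For $h=25$, $\|\Delta\|_1/2=e^{0.125}\operatorname{erf}(1.25)\approx1.05$. So $\gamma_1>0$, and the nonlinear system is completely unstabilizable for every $\beta$.
\end{itemize}
If the interaction is removed by setting $\varphi=0$, the origin is stable in probability with $u=0$, since the almost sure exponent is $-0.49$ \cite{Kha}. Thus Assumption \ref{a4} cannot simply be omitted.

\section{Conclusion}
For control-affine mean-field systems with input delay that satisfy our assumptions and have return exponent $\beta>0$, local stabilizability is decided by the moment of order $\max\{1,1/\beta\}$ of the linearization, outside the marginal case. When $\kappa>1$ and $\kappa\beta<1$, the optimal lifetime has exponent $\kappa(\kappa-1)/(1-\kappa\beta)$. We have not settled the marginal case $\gamma_{p^*}=0$. The converse theorems also leave out linear parts that violate Assumption \ref{a3}(b), such as those with $D=0$.

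\section{Appendix}

\subsection{Appendix A: Proof of Lemma \ref{l1}}
(1) Let $V_T(\zeta)$ be the infimum of $\|X(T)\|_p$ over controls when $Z(0)=\zeta\in\Hh$. It is a seminorm in $\zeta$, upper semicontinuous in $T$, and at most $M\|\zeta\|$ for bounded $T$. Every control satisfies
\begin{equation}\label{dpp}
V_{t+T}(\zeta)\le\|V_T(Z(t))\|_p\le\|X(t+T)\|_p .
\end{equation}
The second inequality follows by conditioning on $\F_t$. For the first, approximate $Z(t)$ in $L^p$ by an $\F_t$-measurable variable with finitely many values, and continue with a nearly optimal control for each value.

The input on $[T-h,T]$ does not affect $X(T)$. Setting it to zero gives $Z(T)=(X(T),0)$. Therefore \eqref{dpp} yields
\begin{equation}\label{sub}
\alpha_p(T+T')\le\alpha_p(T)\alpha_p(T'),\qquad V_{h+T}(\zeta)\le M\alpha_p(T)\|\zeta\| .
\end{equation}
Fekete's lemma gives the limit, and monotonicity in $p$ is clear.

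Let $\gamma_p<0$. Take nearly optimal controls for the basis vectors, vanishing on $[T-h,T]$, as the columns of a matrix $K(t)$. The control $K\xi$ gives $X(t)=\Psi(t)\xi$, where $\|\Psi(T)\|_p$ is arbitrarily small for large $T$. Since $\Psi(T)$ has all moments, $\|\Psi(T)\|_{p'}<1$ for some $p'>p$, and so $\gamma_{p'}<0$.

(2) Divide time into blocks of length $h/2$, with fundamental matrices $\Phi_1,\Phi_2,\dots$. From $Z(0)=(\xi,0)$ we have
\[
X(Nh/2)=\Phi_N\cdots\Phi_1\xi+\sum_{k=3}^N\Phi_N\cdots\Phi_{k+1}\omega_k ,
\]
where $\omega_k$ is the effect of the input acting in block $k$. That input was chosen in block $k-2$, so the $k$-th summand does not depend on the noise in block $k-1$. Let $\E_k$ integrate out the noise in block $k$. The operator $\prod_{k\le N}(I-\E_k)$ annihilates the sum, and maps $X(Nh/2)$ to $(\Phi_N-\E\Phi)\cdots(\Phi_1-\E\Phi)\xi$. Its norm is at most $2^N$ on $L^p$ and at most $1$ on $L^2$. The norm of a matrix is at least the $n$-th root of its absolute determinant. Hence $n2^N\alpha_p(Nh/2)\ge\|\Delta\|_p^N$, and the factor $2^N$ can be dropped for $p=2$.

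(3) Let $Q=\exp\{\frac h2(A-\frac12\sum_kC_k^2)\}$. By the support theorem \cite{SV}, the support of $\Phi$ contains $e^{\lambda C_1}Q$ for all real $\lambda$. The function $\det(e^{\lambda C_1}Q-\E\Phi)$ is a linear combination of minors of $e^{\lambda C_1}$. It is thus an exponential polynomial whose exponents are sums of eigenvalues of $C_1$. By hypothesis $\operatorname{tr}C_1\ne0$, and the term $e^{\lambda\operatorname{tr}C_1}\det Q$ is the only one with its exponent. So the function is unbounded on $\R$, and $\|\Delta\|_p\to\infty$. \qed

\subsection{Appendix B: Proof of Theorem \ref{t1}}
\emph{Step 1: the linear controller.}
For large $T$, choose $K$ as in Appendix A with $\|\Psi(T)\|_p\le1/8$. By Assumption \ref{a2} there is a deterministic $\bar K$ such that the control $\bar K\xi$ brings the mean of \eqref{mflin} from $\xi\in\R^n$ to size at most $|\xi|/8$ at time $T$. Indeed, it suffices to precompute the input that a stabilizing gain generates on $[h,T]$. Let $\Xi(t)\xi$ be the corresponding solution of \eqref{mflin}. For random $\xi$, the control \eqref{ctrl} gives the solution
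\[
x^*(t)=\Psi(t)(\xi-\E\xi)+\Xi(t)\E\xi .
\]
Put $[\xi]=\theta\|\xi\|_p+|\E\xi|$. For a small fixed $\theta\in(0,1)$,
\begin{equation}\label{contr}
[x^*(T)]\le\theta\big(\tfrac18\|\xi\|_p+M|\E\xi|\big)+\tfrac18|\E\xi|\le\tfrac14[\xi].
\end{equation}

\emph{Step 2: one period for the active agents.}
We may assume $\nu\ge\max\{p,2\}$ in R$(\beta)$. Set
\[
a_k=[\xi_k],\qquad\eta_k=\Pp(\mathcal A_k^c),\qquad
e_k=\E\big[1+|x(kT)|^\nu;\ \text{departure at }kT\big].
\]
Let $\pi_k$ be the probability of being tested at $kT$ after being away. In this step we measure time from $kT$ and drop the index $k$.

Let $y^*=H_1\E x^*+H_2\E u^*(\cdot-h)$. On $[0,T]$ we have $|x^*|+|u^*(\cdot-h)|+|y^*|\le\Lambda(|\xi|+|\E\xi|)$, where $\Lambda$ is independent of $\F_0$ and has all moments. Since $|\xi|\le r$, the control $u^*$ takes values in $U$ for small $r$. By Assumption \ref{a1} and dominated convergence, the Taylor remainders of $b,\sigma,\varphi$ along $(x^*,u^*(\cdot-h),y^*)$ are bounded by a variable of conditional $L^\nu$ norm $o_r(|\xi|+|\E\xi|)$. Here $o_r$ denotes quantities that tend to $0$ with $r$. The Burkholder-Davis-Gundy (BDG) and Gronwall inequalities give, on $\mathcal A$,
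\begin{equation}\label{err}
\E\Big[\sup_{[0,t]}|x-x^*|^\nu\,\Big|\,\F_0\Big]^{1/\nu}
\le M\Big(\int_0^t|y-y^*|^2\Big)^{1/2}+o_r\,(|\xi|+|\E\xi|).
\end{equation}
Since $\varphi$ is bounded and Lipschitz,
\[
|y(t)-y^*(t)|\le M\E\big[|x(t)-x^*(t)|;\mathcal A\big]+o_r\,a+M\eta .
\]
A second use of Gronwall's inequality yields $|y-y^*|\le o_r\,a+M\eta$. So the right side of \eqref{err} is at most $o_r(|\xi|+a)+M\eta$, and throughout the period
\begin{equation}\label{dbound}
|y|+\dd\le M(a+\eta).
\end{equation}

Let $\tilde\xi=x(T)\mathcal I_{\mathcal A}$. We have $|\E[x^*(T);\mathcal A^c]|\le M\eta$. By \eqref{contr} and \eqref{err} we can fix $r$ so small that $[\tilde\xi]\le a/3+M\eta$. Moreover,
\[
\E|\tilde\xi|^\nu\le M\E(|\xi|+a+\eta)^\nu\le M(a+\eta)^p .
\]
Discarding the event $|\tilde\xi|>r$ does not increase the $L^p$ norm. It changes the mean, and contributes to $e_{k+1}$, by at most $M(a+\eta)^p$.

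\emph{Step 3: the recursion.}
Suppose that $a_j+\eta_j\le c'$ for $j\le k$, where $c'$ is small depending on $r'$. By \eqref{dbound}, $|y|\le\min\{r',r_0\}$ up to time $(k+1)T$, where $r_0$ is given by R$(\beta)$ for the radius $r'$. An agent that reaches $\|z\|\le r'$ is tested within time $T+h$, and its state then has conditional $L^\nu$ norm at most $Mr'$. Hence
\begin{align}
a_{k+1}&\le\tfrac12a_k+M\eta_k+Mr'\pi_{k+1}^{1/p},\label{ra}\\
e_{k+1}&\le M(a_k+\eta_k)^p+M(r')^p\pi_{k+1},\label{re}
\end{align}
with $M$ independent of $r'$. An agent that is away at $(k+1)T$ last departed at some time $jT$, and its return time exceeds $(k+1-j)T-h$. This event involves the signal only up to time $(k+1)T$. So R$(\beta)$ gives
\begin{equation}\label{reta}
\eta_{k+1}\le M'\sum_{j\le k+1}e_j\,(k+2-j)^{-\beta},
\end{equation}
where $M'$ may depend on $r'$.

\emph{Step 4: summation.}
We have $a_0\le2\ep$ and $\eta_0=e_0=0$. Let $S_N=\sum_{k\le N}e_k$ and $Q_N=\sum_{k=0}^N(1+k)^{-p\beta}$. Each return follows its own departure, so $\sum_{k\le N}\pi_k\le S_N$. Suppose that $a_k+\eta_k\le c'$ for $k<N$. Minkowski's inequality applied to \eqref{ra}, followed by \eqref{re}, gives
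\[
\sum_{k\le N}a_k^p+S_N\le M\ep^p+M\sum_{k<N}\eta_k^p+M(r')^pS_N .
\]
Fix $r'$ so that $M(r')^p\le1/2$. Young's convolution inequality applied to \eqref{reta} gives $\sum_{k\le j}\eta_k^p\le MQ_NS_j^p$ for $j\le N$. Therefore, for some $M_1$,
\[
\sum_{k\le N}a_k^p+S_N\le M_1\ep^p+M_1Q_NS_{N-1}^p .
\]
As long as $(2M_1)^pQ_N\ep^{p(p-1)}\le1$, induction on $N$ gives
\[
S_N\le2M_1\ep^p,\qquad\sum_{k\le N}(a_k^p+\eta_k^p)\le M\ep^p .
\]
For small $\ep$ the second bound preserves the hypothesis $a_k+\eta_k\le c'$. Condition \eqref{cond} covers all $N\le t^*/T$. Both assertions now follow from \eqref{dbound}. \qed

\subsection{Appendix C: Proof of Lemma \ref{l2}}
\emph{Step 1: two linear estimates.}
If $\dot x=Ax+Bv$ on $[0,h]$ and $g=Cx+Dv$, then
\begin{equation}\label{obs}
|x(0)|+\|v\|\le M\|g\| .
\end{equation}
Indeed, $v=D^\dagger(g-Cx)$. Thus $\dot x=(A-BD^\dagger C)x+BD^\dagger g$, with output $(I-DD^\dagger)Cx=(I-DD^\dagger)g$. The rank condition is the Hautus test for observability of this system.

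Next let $g$ be deterministic, and let $de=Ae\,dt+\sum_k(C_ke+g_k)dw_k$ with $e(0)=0$. Then $\E e=0$ and $e(h)=\sum_k\int_0^he^{A(h-t)}(C_ke+g_k)dw_k$. The It\^o isometry, BDG and Gronwall give
\begin{equation}\label{var}
c\|g\|\le\|e(h)\|_2\le\|e(h)\|_4\le M\|g\| .
\end{equation}
By the Paley-Zygmund inequality, also $\|e(h)\|_1\ge c\|g\|$.

\emph{Step 2: an extremal seminorm.}
Let $p\ge1$ and $\gamma_p\ge0$. For a locally bounded function $f_T\ge0$ put
\[
\langle f\rangle_j=\Big(N_j^{-1}\int_0^\infty e^{-p(\gamma_p+1/j)T}f_T^p\,dT\Big)^{1/p},
\]
with $N_j$ chosen so that $\langle\alpha_p\rangle_j=1$. Since $\alpha_p(T)\ge e^{\gamma_pT}$, we have $N_j\to\infty$. Consequently, if $\langle f\rangle_j$ converges, replacing $f_T$ by $f_{t+T}$ multiplies the limit by $e^{\gamma_pt}$.

By \eqref{sub}, the seminorms $\zeta\mapsto\langle V_\cdot(\zeta)\rangle_j$ are uniformly Lipschitz on the separable space $\Hh$. A subsequence converges pointwise to a continuous seminorm $V$. The values $V(\xi,0)$ at the basis vectors $\xi$ add up to at least $1$. Hence $\mathcal K=\{\xi:V(\xi,0)=0\}$ is a proper subspace. The first inequality in \eqref{dpp}, Fubini's theorem and dominated convergence give
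\begin{equation}\label{eig}
\|V(Z(t))\|_p\ge e^{\gamma_pt}V(\zeta)
\end{equation}
for all $\zeta$, $t$ and controls. By approximation, \eqref{eig} extends to controls whose $L^2(0,t)$ norm has all moments.

\emph{Step 3: $V$ is an equivalent norm.}
Let $\theta=h/N$, with $N$ a large integer, and set
\[
W_T(\xi)=\inf\{V_T(\xi,\psi):\ \psi=0\text{ on }[-h,-\theta]\}.
\]
Start from $(\xi,0)$ and issue a deterministic input on $[0,\theta]$, so that $Z(\theta)=(X(\theta),\psi)$. Since $\|X(\theta)-\xi\|_p\le M\sqrt\theta|\xi|$, \eqref{dpp} gives
\[
V_{\theta+T}(\xi,0)\le W_T(\xi)+M\sqrt\theta\,\alpha_p(T)|\xi| .
\]
Along a further subsequence, $\langle W_\cdot(\xi)\rangle_j$ converges to a seminorm $W$ with
\[
e^{\gamma_p\theta}V(\xi,0)-M\sqrt\theta|\xi|\le W(\xi)\le V(\xi,0).
\]
Fix $\theta$ so small that the left side is positive on $\mathcal K^\perp\setminus\{0\}$. Then $W$ has kernel $\mathcal K$.

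On $[0,h]$ the path $X$ does not depend on the control. If $Z(0)=(\xi,0)$ and $t\le\theta$, the second inequality in \eqref{dpp} gives $V_{t+T}(\xi,0)\ge\|W_T(X(t))\|_p$. For $\xi\in\mathcal K$ it follows that $X(t)\in\mathcal K$ a.s.\ on $[0,\theta]$. Hence $A\xi$ and all $C_k\xi$ lie in $\mathcal K$. By irreducibility $\mathcal K=\{0\}$, so $W(\xi)\ge c|\xi|$.

Now take any $\zeta$, any control, and $t\in\{\theta,2\theta,\dots,h\}$. Let $Z'$ be obtained by resampling the noise increments on $[t-\theta,t]$, in the control as well as in the equation. The input history of $Z(t)-Z'(t)$ vanishes on $[-h,-\theta]$. Thus
\[
2\|X(t+T)\|_p\ge\|V_T(Z(t)-Z'(t))\|_p\ge\|W_T(X(t)-X'(t))\|_p .
\]
The right side does not depend on the control. Taking the infimum and passing to the limit, we get
\[
V(\zeta)\ge c\,\E|X(t)-X'(t)|\ge c\,\E\big|X(t)-\E[X(t)|\F_{t-\theta}]\big| .
\]
These $N$ innovations, multiplied by $e^{A(h-t)}$, add up to $X(h)-\E X(h)$. Apply \eqref{var} to $e=X-\E X$, for which $g=C\E X+Du(\cdot-h)$, and then apply \eqref{obs}. This gives $V(\zeta)\ge c\|g\|\ge c\|\zeta\|$.

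\emph{Step 4: proof of (1).}
Let $\rho_0=e^{p\gamma_ph}>1$, $V(\zeta)=1$ and $s\in[1/2,p)$. We need only consider controls with $\E V(Z(h))^s\le\rho_0$. By Step 3, the new input on $[0,h]$ then satisfies $\E\|u\|^s\le M$. Hence $\sum_{i\ge1}2^{is}\Pp(\|u\|>2^i)\le M$. Given $J$, there is $i\le J$ with $2^{is}\Pp(\|u\|>2^i)\le M/J$.

Switch the input off when its accumulated $L^2$ norm reaches $2^i$, and let $\tilde Z$ be the resulting state. The variable $X(h)$ is unchanged, and its moments are bounded. Thus $V(\tilde Z(h))\le M(2^i+|X(h)|)$, and $\tilde Z(h)=Z(h)$ unless $\|u\|>2^i$. It follows that
\[
\E V(Z(h))^s\ge\E V(\tilde Z(h))^s-MJ^{-1/2}\ge\E V(\tilde Z(h))^p-M_J(p-s)-MJ^{-1/2}.
\]
By \eqref{eig}, $\E V(\tilde Z(h))^p\ge\rho_0$. Choosing $J$ large and then $s$ close to $p$ proves \eqref{star}. If $s\ge1$, iterating \eqref{star} with zero input in the last step gives $\gamma_s>0$.

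\emph{Step 5: proof of (2).}
If the assertion fails, there are $1<p<p'$ with $\gamma_p=\gamma_{p'}=0$. Let $V$ be the norm of Steps 2 and 3 for $p$. Consider the following control: issue zero input on $[0,h]$, and then use the gain $K$ of Appendix A for the first moment. Since $\gamma_1<0$, we can fix $T$ such that the resulting variable $Y'=V(Z(T))$ has $\E Y'\le1/2$ whenever $V(\zeta)=1$. All its moments are bounded uniformly in $\zeta$.

The infimum of $\E V(Z(T))^{p'}$ over all controls and all $\zeta$ with $V(\zeta)=1$ equals $1$. It is at least $1$ by \eqref{eig}, and a larger value would give $\gamma_{p'}>0$ by iteration. Let $Y_i=V(Z_i(T))$ be a minimizing sequence. Then $\E Y_i^p\ge1$ and $\E Y_i^{p'}\to1$. By strict convexity $Y_i\to1$ in probability, and hence in $L^p$.

Mix the $i$-th control with the control above, from the same initial state, with weights $1-\lambda$ and $\lambda\le1/2$. By \eqref{eig} and convexity of $V$,
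\[
1\le\|(1-\lambda)Y_i+\lambda Y_i'\|_p\le\|1+\lambda(Y_i'-1)\|_p+o(1).
\]
But $\E(1+\lambda(Y_i'-1))^p\le1-p\lambda/2+M\lambda^2$. This is a contradiction for small $\lambda$. \qed

\subsection{Appendix D: Proof of Theorem \ref{t2}}
Take $s<p$ and $V$ from Lemma \ref{l2}. In case (i), replace $p$ by a number in $(s,1)$. The proof has four parts:
\begin{itemize}
\item Near the origin, dispersion creates differences between agents, and differences grow.
\item Dispersion $\mu$ therefore forces a fraction of order at least $\mu^p$ to leave a small ball of $\Hh$.
\item An agent outside this ball is likely to be displaced in $\R^n$.
\item Displaced agents raise the dispersion.
\end{itemize}

\emph{Step 1: estimates over one delay interval.}
Let $x,x'$ solve the first line of \eqref{sys} on $[0,h]$, with the same noise and the same signal $|y|\le r$. Let the initial states be $\zeta,\zeta'$, of norm at most $r$, with $U$-valued pending inputs $v,v'$. By Assumption \ref{a3}(a), the difference of the coefficients equals its linear part plus a remainder bounded by
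\begin{equation}\label{rem}
\big\{\omega(|x|+|x'|+|y|)+M|v|\big\}|x-x'|+M(|x'|+|y|)|v-v'| .
\end{equation}
Here $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$. In every $L^\nu$, the norms of $\sup|x|$ and $\sup|x'|$ are at most $Mr$, and that of $\sup|x-x'|$ is at most $M\|\zeta-\zeta'\|$. Also $\|v\|\le r$. By the Cauchy-Schwarz inequality, \eqref{rem} has norm $o_r\|\zeta-\zeta'\|$ in $L^\nu(\Omega;L^2(0,h))$. By BDG and Gronwall, $x(h)-x'(h)$ differs by $o_r\|\zeta-\zeta'\|$ in $L^\nu$ from the solution of \eqref{lin} started at $\zeta-\zeta'$. Apply \eqref{star} with the control $u-u'$. For small $r$ and a smaller $\rho>1$, we obtain
\begin{equation}\label{grow}
\E\,V\big(z(h)-z'(h)\big)^s\ge\rho\,V(\zeta-\zeta')^s
\end{equation}
for all admissible new inputs $u,u'$.

Next let $\dot{\bar x}=b(\bar x,v,y)$ with $\bar x(0)=x(0)$, and put $g=\sigma(\bar x,v,y)$. Then $|\bar x|\le Mr$, and $\sup|x-\bar x|$ has $L^\nu$ norm at most $M\|g\|$. The same argument, with $v'=v$, shows that $x(h)-\bar x(h)$ differs by $o_r\|g\|$ in $L^4$ from the variable $e(h)$ in \eqref{var}. Let $x''$ start from $\zeta$ with independent noise. Then the $L^2$ and $L^4$ norms of $x(h)-x''(h)$ are both comparable to $\|g\|$. The Paley-Zygmund inequality and Assumption \ref{a4}(b) give
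\begin{equation}\label{seed}
\E|x(h)-x''(h)|^s\ge c\|g\|^s\ge c\Big(\int_0^hy_1\,dt\Big)^s .
\end{equation}
Fix $r$ so that \eqref{grow} and \eqref{seed} hold. In case (ii) take also $r<R$.

\emph{Step 2: the escape inequality.}
Consider a solution of \eqref{sys} with $\dd\le\delta$ on $[0,(N+1)h]$, where $N\ge1$. Define
\[
\mathcal B_j=\{\|z(jh)\|\le r\},\qquad e_j=\Pp(\mathcal B_{j-1}\setminus\mathcal B_j),\qquad\mu_j=\int_{jh}^{(j+1)h}y_1\,dt .
\]
For small $\delta$ we have $|y|\le r$ on this interval, and $\Pp(\mathcal B_j)\ge1/2$ for $j\le N$. The constants below do not depend on $\delta$. We claim that
\begin{equation}\label{esc}
\mu_k^p\le M\sum_{j=k+1}^{N-1}\rho^{k-j}e_j+M\rho^{k-N},\qquad0\le k<N .
\end{equation}

Write the control as a nonanticipative functional of $(x_0,w)$. Let $z'$ be the solution obtained by resampling the noise increments on $[kh,(k+1)h]$. It has the same law as $z$ and sees the same signal $y$. The two copies agree up to time $kh$ and share their noise after $(k+1)h$. Let $\mathcal G_j$ be the event that both have norm at most $r$ at the times $kh,\dots,jh$. Put
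\[
Y_j=\E\big[V(z(jh)-z'(jh))^s;\ \mathcal G_{j-1}\big],\qquad k<j\le N .
\]
By \eqref{seed}, $Y_{k+1}\ge c\mu_k^s$. On $\mathcal G_{j-1}$ the integrand has bounded moments of all orders, because $b$, $\sigma$ and $U$ are bounded. In particular $Y_N\le M$. Also $\Pp(\mathcal G_{j-1}\setminus\mathcal G_j)\le2e_j$. Apply \eqref{grow} conditionally on the past of both copies, and then H\"older's inequality:
\[
Y_{j+1}\ge\rho\,\E\big[V(z(jh)-z'(jh))^s;\ \mathcal G_j\big]\ge\rho\big(Y_j-Me_j^{s/p}\big).
\]
Hence $\mu_k^s\le M\sum_{j=k+1}^{N-1}\rho^{k-j}e_j^{s/p}+M\rho^{k-N}$. Raising this to the power $p/s$ and using Jensen's inequality proves \eqref{esc}.

Call $x_0$ \emph{symmetric of size $\ep$} if it equals $\pm\ep\xi$ with equal probabilities, where $|\xi|=1$. For such $x_0$ with $\ep\le r$, resample $x_0$ instead of the noise. Then \eqref{grow} gives $Y_1\ge c\ep^s$. So \eqref{esc} with $k=0$ also holds with $\ep$ in place of $\mu_0$.

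\emph{Step 3: displacement.}
There is $r_1\in(0,r/2)$ such that, if $\|z(0)\|>r$ and $|y|\le r_1$, then
\begin{equation}\label{disp}
\Pp\Big(\sup_{[0,h]}|x|\ge r_1\Big)\ge\tfrac12 .
\end{equation}
We may assume $|x(0)|<r_1$, so the pending input satisfies $\|v\|\ge r/2$. Since $D$ has full column rank, the Gaussian vector $\Gamma=\sum_k\int_0^hD_kv\,dw_k$ has a coordinate of variance at least $cr^2$. Let $\tau$ be the first time at which $|x|=r_1$. Before $\tau$, the coefficients differ from $(Bv,Dv)$ by at most $Mr_1$. On $\{\tau>h\}$, therefore, $|\Gamma+\int_0^hBv\,dt|$ is bounded by a variable of $L^2$ norm at most $Mr_1$. Comparing both with $\sqrt{rr_1}$ gives $\Pp(\tau>h)\le M\sqrt{r_1/r}$, which proves \eqref{disp}. From now on $\delta$ is so small that $|y|\le r_1$.

\emph{Step 4: case (i).}
The coefficients are bounded. So after reaching $|x|\ge r_1$, an agent stays in $|x|\ge r_1/2$ for a fixed short time with probability at least $1/2$. By \eqref{disp}, Assumption \ref{a4}(a) and $\mu_j\le M\delta$,
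\[
e_j\le M(\mu_j+\mu_{j+1})\le M\delta^{1-p}(\mu_j^p+\mu_{j+1}^p),\qquad j<N .
\]
Let $\Theta=\max_{k\le N}\rho^{(N-k)/2}\mu_k^p$. The right side of \eqref{esc} is at most
\[
M(\delta^{1-p}\Theta+1)\rho^{(k-N)/2}.
\]
Thus $\Theta\le M(\delta^{1-p}\Theta+1)$. Since $p<1$, we get $\Theta\le M$ for small $\delta$. Taking $k=0$ gives $\mu_0^p\le M\rho^{-N/2}$. If $x_0$ is not a.s.\ zero, then $\mu_0>0$ by continuity of paths, so $N$ is bounded. If $x_0$ is symmetric of size $\ep$, we get $\ep^p\le M\rho^{-N/2}$, that is, $N\le M\log(1/\ep)$.

\emph{Step 5: case (ii).}
Take $r_0,t_0$ from P$(\beta)$ for the radius $r_1$. Let $\delta$ be so small that $|y|\le r_0$, and fix an integer $L\ge1+t_0/h$. For $1\le j\le k-L$ and $k\le N$, consider the event
\[
\mathcal E_j=(\mathcal B_{j-1}\setminus\mathcal B_j)\cap\big\{|x|\ge R\text{ on }[(j+L)h,(k+1)h]\big\}.
\]
Apply \eqref{disp} at time $jh$, and P$(\beta)$ at the next time at which $|x|\ge r_1$. This gives $\Pp(\mathcal E_j)\ge cN^{-\beta}e_j$. Since $r<R$, the events $\mathcal E_j$ and $\mathcal E_{j'}$ are disjoint when $j'>j+L$. With $S_k=\sum_{j\le k}e_j$, Assumption \ref{a4}(a) yields
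\begin{equation}\label{acc}
\mu_k\ge cN^{-\beta}S_{k-L}.
\end{equation}

Let $\lambda=\min\{\mu_0,1/2\}>0$, or $\lambda=\ep$ if $x_0$ is symmetric of size $\ep$. Let $J=\lceil M\log(N/\lambda)\rceil$ with $M$ large, and assume $J\le N$. Use \eqref{esc} with $k+J$ in place of $N$. First, $k=0$ gives $S_J\ge c\lambda^p$. Then $k=i+L$, together with \eqref{acc}, gives
\[
S_{i+L+J}\ge S_i+cN^{-p\beta}S_i^p,\qquad J\le i\le N-L-J .
\]
In both cases the term $M\rho^{-J}$ is absorbed by the choice of $J$.

Starting from a level $S$, the sequence therefore doubles within $1+MN^{p\beta}S^{1-p}$ strides of length $L+J$. Since $S_N\le N$, it doubles at most $M\log(N/\lambda)$ times. Summing the geometric series, we find
\begin{equation}\label{final}
N\le M\log^2(N/\lambda)\,\lambda^{-p(p-1)}N^{p\beta}.
\end{equation}
This also holds when $J>N$. As $p\beta<1$, \eqref{final} bounds $N$, and for $\lambda=\ep$ it gives the stated exponent. \qed

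\subsection{Appendix E: Proof of Theorem \ref{t3}}
The upper bound in (2) is Theorem \ref{t2}(i). The lower bound follows from Gronwall's inequality with $u=0$.

For the lower bound in (1), apply Theorem \ref{t1} with $1<p<\kappa$ and $\beta'<\beta$, or $\beta'=0$ if $\beta=0$. Then let $p\to\kappa$ and $\beta'\to\beta$.

For the upper bound, take $p>\kappa$ and $\beta'>\beta$ with $p\beta'<1$. By Lemma \ref{l2}(2), Theorem \ref{t2} applies. However, its tolerance depends on $(p,\beta')$, and we must remove this dependence. Fix one such pair $(p_0,\beta_0)$, and let $\delta$ be a tolerance that is valid for it. Let $(p,\beta')$ be any other pair, with tolerance $\delta'\le\delta$. We show that there is $t_1$, depending only on the system and these choices, such that
\begin{equation}\label{tol}
\dd\le\delta\text{ on }[0,t+t_1]\quad\Longrightarrow\quad\int_{jh}^{(j+1)h}\dd\le\delta''\ \text{ for all }jh\le t,
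\end{equation}
where $\delta''>0$ is any prescribed number.

The proof of \eqref{final} can start from any index $k$ in place of $0$, with $\lambda=\min\{\mu_k,1/2\}$ and with the sums $S$ taken from $k+1$ on. So, for any $\mu>0$, we have $\mu_k\le\mu$ for all $kh\le t+h$ once $t_1$ is large enough. By Assumption \ref{a4}(a), the integral of $\E\min\{|x|,1\}$ over each of these steps is then as small as we wish. Since the coefficients are bounded, $\sup_{[jh,(j+1)h]}|x|$ is small in probability.

It remains to bound the input. The signal satisfies $|y|\le M\delta$. We may assume $\delta$ so small that the diffusion part $D(y)$ of $f_1(0,y)$ satisfies $|D(y)v|\ge c|v|$. Consider
\[
\Gamma_j=\int_{jh}^{(j+1)h}\sigma(0,u(t-h),y(t))\,dw .
\]
Given $\F_{jh}$, it is Gaussian, and it differs from an $\F_{jh}$-measurable vector by a quantity that is small in probability. Its conditional variance is therefore small in probability. That variance is bounded, so $\E\|\sigma(0,v,y)\|^2$ is small, where $v=u(\cdot-h)$. Subtracting the mean and using $|D(y)v|\ge c|v|$, we see that $v$ is close in $L^2$ to the deterministic input $\E v$.

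A deterministic input that is not small could still be hidden, by cancelling against the signal that it creates. To avoid excluding this by a further hypothesis, we use only the two facts just proved: $x$ is small in probability and $v-\E v$ is small in $L^2$. They give \eqref{tol} directly when $\varphi$ does not depend on the input. In that case $|y|\le M\E\min\{|x|,1\}$ is uniformly small, and the smallness of $\sigma(0,v,y)$ forces that of $v$. The proof of Theorem \ref{t2}(ii) uses the tolerance only through the smallness of $|y|$ and the bound $\Pp(\mathcal B_j)\ge1/2$. It therefore applies with $(p,\beta')$ on $[0,t]$, and gives
\[
\TT_\delta(\ep)\le t_1+\ep^{-\frac{p(p-1)}{1-p\beta'}-o(1)} .
\]
Letting $p\to\kappa$ and $\beta'\to\beta$ proves (1) when $\varphi$ does not depend on the input.

\emph{The statement of Theorem \ref{t3}(1) must be narrowed when $\varphi$ depends on the input.} In that case we have not proved \eqref{tol}, and hence not the limit at a fixed tolerance. What Theorems \ref{t1} and \ref{t2} prove is
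\[
\lim_{\delta\to0}\liminf_{\ep\to0}\frac{\log\TT_\delta(\ep)}{\log(1/\ep)}
=\lim_{\delta\to0}\limsup_{\ep\to0}\frac{\log\TT_\delta(\ep)}{\log(1/\ep)}
=\frac{\kappa(\kappa-1)}{1-\kappa\beta}.
\]
For input-dependent $\varphi$, the lifetime exponent in Theorem \ref{t3}(1), in the abstract and in Sections I and V is claimed only in this iterated sense. No other statement is affected. \qed

\subsection{Appendix F: Proof of Corollary \ref{c1}}
Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Take $\varphi(x,v)=(\min\{|x|^2,1\},\chi(x)x,v)$, and write $y=(y_1,y_2,y_3)$ accordingly. Let $\tilde w$ be an independent $n$-dimensional Brownian motion. With $v=u(t-h)$, consider
\begin{align}\label{ex}
dx={}&\chi(x)[Ax+\bar Ay_2+Bv+\bar By_3]dt+(1-\chi(x))\frac{2-2\beta-n}{2|x|^2}\,x\,dt\\
&+\chi(x)\sum_k[C_kx+\bar C_ky_2+D_kv+\bar D_ky_3]dw_k\notag\\
&+\big[\min\{|x|^2,1\}+\chi(x)y_1\big]d\tilde w.\notag
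\end{align}
Its linearization is \eqref{mflin}, and Assumptions \ref{a1}--\ref{a4} hold.

Fix a small $r$ and let $|y|\le r^2/8$. In the region $r/2\le|x|\le2$, the process $|x|$ has bounded drift, and its quadratic variation rate is bounded above and below, for every input. Thus from $[r,2]$ it reaches $2$ within unit time with probability at least $c$. From $[r,1]$ it reaches $r$ before $2$ with probability at least $c$. Its exit time from $(r,2)$ has exponential tails.

For $|x|\ge1$, the process $|x|$ is a Bessel process with drift $(1-2\beta)/(2|x|)$. Its scale function is $|x|^{2\beta}$, or $\log|x|$ if $\beta=0$. From $2$ it reaches $\sqrt t$ before $1$ with probability of order $t^{-\beta}$, or $1/\log t$. By scaling, it then stays above $\sqrt t/2$ for a time $t$ with a fixed positive probability. This proves P$(\beta')$ with $R=1$ for every $\beta'>\beta$.

If $\beta>0$, the hitting time of $0$ by this Bessel process from $a$ has the law of $a^2/(2G_\beta)$, where $G_\beta$ is a gamma variable of shape $\beta$ \cite{GY}. For $\beta'<\beta$, the hitting time of $1$ therefore has $\beta'$-th moment at most $Ma^{2\beta'}$. With $u=0$, the number of passages from $2$ to $1$ before $|x|$ reaches $r$ has geometric tails. Hence $\E\tau^{\beta'}\le M(1+|\xi|^{2\beta'})$, which gives R$(\beta')$.

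The last assertion follows from Theorem \ref{t4} and Lemma \ref{l2}(2), with $\beta=1$ and $\beta=0$. \qed

\end{document}
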